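# A Sharp Complexity Threshold for Incremental Constrained Clustering with Bounded Batches and Extra Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who inspects a clustering may respond with a few new must-link and cannot-link constraints. Davidson, Ester and Ravi showed that accommodating even one such constraint is NP-hard if the number of clusters may not grow. We determine how much it must be allowed to grow. Suppose the given clustering has $h\ge2$ clusters, at most $p$ must-link and $q$ cannot-link constraints are added, and all the constraints together can be satisfied with $k\ge3$ clusters. We give an explicit number $s=s(h,k,p,q)\le k-1$ such that, for fixed parameters and $m\ge k$, finding a feasible clustering with at most $m$ clusters takes linear time if $m\ge h+s$ and is NP-hard otherwise. Hardness is shown by a linear-time reduction from approximate graph coloring. It rests on published theorems when $h\le k+1$, and in general on a 2026 result available in preprint form. We also find the threshold for each individual batch of constraints and, when the given clustering is optimal and P ≠ NP, the best polynomial-time approximation ratio for the number of clusters.

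**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Reoptimization, Graph coloring

## 1. INTRODUCTION AND MOTIVATION

Instance-level constraints are a standard way of telling a clustering algorithm what is wanted [13]. A must-link (ML) constraint asks that two points share a cluster, and a cannot-link (CL) constraint asks that they do not. In interactive use, constraints arrive in small batches after a clustering has been computed. One would then like to repair that clustering instead of starting again.

Davidson, Ester and Ravi [9, Theorems 3.3 and 3.4] proved that, unless P = NP, no polynomial-time algorithm performs this repair for a single new ML or CL constraint. Their proofs are Turing reductions, and they assume that the number of clusters is unchanged. The assumption is essential, since one new cluster always absorbs one consistent constraint. Their theorems therefore leave open how many new clusters an efficient algorithm needs for a larger batch. They also leave open whether it helps if the given clustering already has more clusters than necessary, as it may after earlier repairs.

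The closest other results concern graph coloring. Burjons et al. [6, Lemma 5 and Theorem 6] strengthen the single-constraint result. By a many-one reduction, they show that optimal coloring stays NP-hard even when optimal colorings of all one-edge-deleted subgraphs are supplied. The gap in their reduction is still one color. Cai [8] shows that coloring takes linear time on bipartite graphs with one extra node or two extra edges, and is NP-complete with two extra nodes or three extra edges. This corresponds to the case $h=2$, $k=m=3$ of our problem. Barba et al. [1] and Beauchamp et al. [3] study a different cost, namely how much of the old solution changes.

For clustering from scratch, much more is known. Coloring a $k$-colorable graph with $2k-2$ colors is NP-hard by a theorem of Brakensiek and Guruswami [5], and with $2k-1$ colors by a theorem of Barto et al. [2]. Preprints from 2026 extend this to any constant number of colors [10, 12]. These bounds do not carry over unchanged to the incremental problem. As we shall see, if a $k$-clustering is given and a bounded batch preserves feasibility for $k$ clusters, then $2k-1$ clusters are attainable in linear time.

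**Contributions of this paper.** We locate the exact point at which the given clustering stops being useful. Section 2 defines the problem and states the threshold. Section 3 shows that, below the threshold, repair is as hard as clustering from scratch. Section 4 gives the matching sufficient conditions, and Section 5 combines them into an algorithm and derives its optimal approximation ratio. The hardness theorems of [9] are the case of one new constraint and no new cluster, which we obtain by a many-one reduction for every $k\ge3$. For larger batches we prove gaps of up to $k-1$ clusters, and every gap is tight.

## 2. PROBLEM DEFINITIONS

**Assumptions.** We study feasibility only, so coordinates and objective functions play no role. Write $[j]=\{1,\dots,j\}$. A *$j$-clustering* of a point set $S$ is a map from $S$ to a set of $j$ *labels*, usually $[j]$. Clusters may be empty. A constraint set is *$j$-feasible* if some $j$-clustering satisfies it. Testing 2-feasibility amounts to testing bipartiteness, so we take $k\ge3$.

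**PROBLEM 2.1. Incremental Feasibility Testing, IFT$(h,k,m;p,q)$.** Here $m\ge k$.

*Instance:* A point set $S$; a constraint set $C$; an $h$-clustering $\Pi$ satisfying $C$; a batch $C'$ of at most $p$ ML and at most $q$ CL constraints.

*Required:* Either output an $m$-clustering satisfying $C\cup C'$, or correctly report that $C\cup C'$ is not $k$-feasible.

We call the problem NP-hard if it is NP-hard, under many-one reductions, to distinguish instances in which $C\cup C'$ is $k$-feasible from those in which it is not $m$-feasible. The problems IFT-ML and IFT-CL of [9] correspond to $h=k=m$ and $p+q=1$. That paper counts only nonempty clusters. This does not affect the comparison, because our hard instances with $h=k$ contain $k$ mutually cannot-linked points.

**DEFINITION 2.1.** Let $\bar p=\min\{p,k-1\}$. A sequence $(t_1,\dots,t_j)$ of positive integers is *admissible* if
$$1\le j\le h,\qquad \sum_{a=1}^j t_a\le k-\bar p,\qquad \sum_{a=1}^j\binom{t_a}{2}\le q .$$
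Let $b$ be the maximum of $\sum_a(t_a-1)$ over admissible sequences, and put
$$s=s(h,k,p,q)=\bar p+b .$$

The sequence $(1)$ is always admissible, and the second condition gives $s\le k-1$. Our main result is the following.

**THEOREM 2.1.** *Fix $h\ge2$, $3\le k\le m$ and $p,q\ge0$.*

*(a) If $m\ge h+s$, then IFT$(h,k,m;p,q)$ can be solved in linear time.*

*(b) If $m<h+s$, then it is NP-hard, even when $C$ contains only CL constraints.*

Part (b) uses the hardness of approximate coloring, stated below as Theorem 3.1. The published cases of that theorem cover all $m\le 2k-1$, and hence all of part (b) when $h\le k+1$. The remaining cases use [10, 12].

Some values of $s$ illustrate the theorem.

- For a single constraint, $s=1$.
- For ML constraints alone, $s=\min\{p,k-1\}$.
- For $h=2$, $k=3$ and $p=0$, we have $s=1$ at $q=2$ and $s=2$ at $q=3$, in agreement with [8].
- For $h\ge3$, $k=6$ and $p=0$, the values are as follows.

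| $q$ | 1 | 2 | 3–5 | 6–14 | ≥ 15 |
|---|---|---|---|---|---|
| $s$ | 1 | 2 | 3 | 4 | 5 |

Note that $s$ never decreases as $h$ grows. In the worst case, surplus clusters in $\Pi$ do not reduce the number of clusters that must be added.

We also consider a finer version of the problem, in which the batch itself is prescribed. A *block* is an equivalence class of points under the ML constraints of $C$. A *local repair with $d$ new clusters* is an $(h+d)$-clustering that satisfies $C\cup C'$ and is obtained from $\Pi$ by moving some blocks that contain points of $C'$ into the clusters $h+1,\dots,h+d$.

**PROBLEM 2.2. Adding a Prescribed Batch, IFT$_B(h,k,m)$.** Fix $B=(T,\Pi_T,C')$, where $C'$ is a $k$-feasible constraint set, $T$ is the set of points occurring in it, and $\Pi_T:T\to[h]$. Solve Problem 2.1 on those instances whose batch is $C'$ and whose clustering $\Pi$ extends $\Pi_T$.

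**DEFINITION 2.2.** For a $k$-clustering $\varphi$ of $T$ satisfying $C'$, let $C_\varphi$ be the set of all constraints on $T$ that both $\Pi_T$ and $\varphi$ satisfy. Let $\sigma(\varphi)$ be the least number of new clusters in a local repair of the instance $(T,C_\varphi,\Pi_T,C')$. Such a repair exists, for example $x\mapsto h+\varphi(x)$. Put
$$\sigma(B)=\min\{k-1,\ \max_\varphi\sigma(\varphi)\}.$$

**THEOREM 2.2.** *Fix $h\ge2$, $3\le k\le m$ and $B$. Then IFT$_B(h,k,m)$ can be solved in linear time if $m\ge h+\sigma(B)$, and is NP-hard otherwise.*

The hardness here depends on Theorem 3.1 in the same way as before.

## 3. WORST CASE COMPLEXITY RESULTS

This section proves two results.

(a) Adding $p$ ML and $q$ CL constraints is NP-hard with fewer than $h+s$ clusters (Section 3.1).

(b) Adding a prescribed batch $B$ is NP-hard with fewer than $h+\sigma(B)$ clusters (Section 3.2).

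Both use the same construction. The batch is placed on a small grid of points, where it forces every solution with few clusters to abandon the structure of $\Pi$. A chain of gadgets then spreads this effect over the whole data set.

### 3.1 Incremental Clustering Under the Addition of a Bounded Batch

#### 3.1.1 Preliminary Definitions and Results

We reduce from approximate graph coloring.

**THEOREM 3.1.** *For fixed $3\le k\le m$, it is NP-hard to distinguish $k$-colorable graphs from graphs that are not $m$-colorable.*

This is proved in [5] for $m\le2k-2$ and in [2, Theorem 6.5] for $m\le2k-1$. The general statement is due to Fei, Minzer and Wang [10, Corollary 1.7], and is also a corollary of the main theorem of [12].

The product $G\times H$ of two graphs has node set $V(G)\times V(H)$. Two of its nodes are adjacent when they are adjacent in both coordinates. A *link* is a copy of $K_k\times K_k$ on $\mathbb Z_k\times\mathbb Z_k$. It contains two disjoint $k$-cliques: the *entry*, whose node number $i$ is $(i,i)$, and the *exit*, whose node number $i$ is $(i,i+1)$. Figure 1 builds a clustered point set from a graph.

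---

1. Let $F$ be the given graph, with nodes $v_1,\dots,v_n$. Put $L=n(k-1)$.
2. Take links $\Lambda_1,\dots,\Lambda_L$. For $l<L$ and $i\in\mathbb Z_k$, identify exit node $i$ of $\Lambda_l$ with entry node $i$ of $\Lambda_{l+1}$. Let $P_0$ be the entry of $\Lambda_1$, and call its node number $i$ by the name $u_i$. For $l\ge1$, let $P_l$ be the exit of $\Lambda_l$.
3. For $1\le i\le n$, identify $v_i$ with node $0$ of $P_{i(k-1)}$, keeping the edges of $F$. Call the resulting graph $F^+$.
4. Let $S=[h]\times V(F^+)$. Let $C$ contain one CL constraint for each edge of $K_h\times F^+$. Let $\Pi(a,u)=a$.

**Figure 1: Constructing the Points, Old Constraints and Old Clustering**

---

Clearly $\Pi$ satisfies $C$. For fixed $h$ and $k$, the construction takes linear time.

**LEMMA 3.1.** *Every proper coloring of $F$ with colors in $\mathbb Z_k$ extends to a proper coloring of $F^+$ with the same colors in which each $u_i$ has color $i$.*

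**Proof:** Choose $c_0,\dots,c_L\in\mathbb Z_k$ such that $c_0=0$, each difference $c_l-c_{l-1}$ is $0$ or $1$, and $c_{i(k-1)}$ is the color of $v_i$. This is possible because $k-1$ such steps can realize any residue.

Give node $(x,y)$ of $\Lambda_l$ the color $x+c_{l-1}$ if $c_l=c_{l-1}$, and the color $y+c_{l-1}$ otherwise. This is proper on $\Lambda_l$. In both cases entry node $i$ receives $i+c_{l-1}$ and exit node $i$ receives $i+c_l$. So the colorings of the links agree with one another and with the coloring of $F$. ■

In the next two lemmas, $f$ is an $m$-clustering satisfying $C$. We say that the point $(a,u)$ lies in *row* $a$, and we call the sequence $f(1,u),\dots,f(h,u)$ the *column* of $u$. A node $u$ is *solid* if its column repeats a label. The definition of $C$ gives the following property.

> (∗) If $u$ and $v$ are adjacent in $F^+$ and $f(a,u)=f(a',v)$, then $a=a'$. In particular, a label repeated in the column of $u$ is absent from the column of $v$.

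Reading off a coloring from repeated labels is a classical device for products with complete graphs; see Greenwell and Lovász [11] and Burr, Erdős and Lovász [7]. For $h=k$, the next two lemmas are close to the analysis of $(2k-2)$-colorings of powers of $K_k$ by Brakensiek and Guruswami [5]. Lemma 3.3 is the rectangular form of their row and column count. Lemma 3.2 is the key step, and it holds however large $h$ is relative to $k$.

**LEMMA 3.2.** *Let $m\le h+k-2$. If every entry node of a link is solid, then every node of that link is solid.*

**Proof:** Let $\lambda_i$ be a label repeated in the column of $(i,i)$. By (∗), these $k$ labels are distinct. Let $R$ consist of the other $h-2$ labels in $[h+k-2]$.

For $x\ne y$, the node $(x,y)$ is adjacent to every $(i,i)$ with $i\notin\{x,y\}$. Its column therefore uses only labels from
$$A_{xy}=R\cup\{\lambda_x,\lambda_y\},$$
a set of size $h$. If $(x,y)$ is not solid, its column contains each label of $A_{xy}$ exactly once. In that case $(y,x)$ has the *same* column. Indeed, $(y,x)$ is adjacent to $(x,y)$ and uses only labels from $A_{xy}$, and by (∗) it can use each of them only in the row where $(x,y)$ does.

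Suppose that some $(x,y)$ is not solid. Then $x\neq y$. Since $k\ge3$, we may choose $z\notin\{x,y\}$. The nodes $(x,y)$, $(y,z)$ and $(z,x)$ form a triangle. By (∗), a label repeated at $(y,z)$ or at $(z,x)$ lies outside $A_{xy}$, so it must be $\lambda_z$. These two nodes are adjacent, so they cannot both repeat $\lambda_z$. Hence one of them is not solid. After cyclically renaming $x,y,z$ if necessary, we may assume that neither $(x,y)$ nor $(y,z)$ is solid.

The columns of both nodes contain $\lambda_y$, and by (∗) they contain it in the same row $a$. As shown above, $(y,x)$ has the same column as $(x,y)$, and $(z,y)$ has the same column as $(y,z)$. So every label of $R\cup\{\lambda_x\}$ occurs at $(y,x)$ in a row other than $a$, and $\lambda_z$ occurs at $(z,y)$ in a row other than $a$.

The node $(x,z)$ is adjacent to both $(y,x)$ and $(z,y)$. By (∗), its label in row $a$ lies outside $R\cup\{\lambda_x,\lambda_z\}=A_{xz}$. This is a contradiction. ■

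We call $[h]\times P_0$ the *grid*. Two grid points are cannot-linked in $C$ whenever they differ in both coordinates.

**LEMMA 3.3.** *Let $m\le h+k-2$. At least one of the following holds.*

*(a) Every node of $F$ is solid, and choosing a repeated label at each node gives a proper $m$-coloring of $F$.*

*(b) There are distinct labels $\rho_1,\dots,\rho_h$ such that, within the grid, $\rho_a$ occurs in row $a$ and in no other row.*

**Proof:** Suppose that every node of $P_0$ is solid. Applying Lemma 3.2 to $\Lambda_1,\dots,\Lambda_L$ in turn shows that every node of $F^+$ is solid. Statement (a) then follows from (∗).

Now suppose that some $u\in P_0$ is not solid, and fix a row $a$. The $h-1$ points $(a',u)$ with $a'\neq a$ have distinct labels. None of these labels occurs in row $a$ of the grid: they differ from $f(a,u)$ because $u$ is not solid, and from the other labels of that row by the constraints in $C$.

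The $k$ grid points of row $a$ therefore use at most $m-(h-1)\le k-1$ labels, so two of them share a label $\rho_a$. Every grid point outside row $a$ is cannot-linked to at least one of these two. Thus $\rho_a$ occurs in no other row of the grid, which gives (b). ■

#### 3.1.2 Complexity of the IFT Problem

Figure 2 describes the batch. It has $\bar p\le p$ ML constraints and, by admissibility, at most $q$ CL constraints.

---

1. Take an admissible sequence $(t_1,\dots,t_j)$ with $\sum_a(t_a-1)=b$.
2. Choose pairwise disjoint sets $M,Q_1,\dots,Q_j\subseteq P_0$ with $|M|=\bar p$ and $|Q_a|=t_a$.
3. For each $u\in M$, add $\mathrm{ML}((1,u),(2,u))$ to $C'$.
4. For each $a\le j$ and each pair of distinct $u,u'\in Q_a$, add $\mathrm{CL}((a,u),(a,u'))$ to $C'$.

**Figure 2: The Batch Used to Prove Theorem 3.2**

---

**THEOREM 3.2.** *Let $h\ge2$ and $3\le k\le m<h+s$. The instance built from $F$ in Figures 1 and 2 has the following properties.*

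*(a) If $F$ is $k$-colorable, then $C\cup C'$ is $k$-feasible.*

*(b) Any $m$-clustering satisfying $C\cup C'$ yields a proper $m$-coloring of $F$ in linear time.*

**Proof:**

*Part (a):* Let $c$ be a $k$-coloring of $F^+$ given by Lemma 3.1. The clustering $(a,u)\mapsto c(u)$ satisfies $C$ and the new ML constraints. It satisfies the new CL constraints because $P_0$ is a clique.

*Part (b):* Let $f$ be such a clustering. Since $s\le k-1$, we have $m\le h+k-2$. It suffices to exclude case (b) of Lemma 3.3. Suppose that the labels $\rho_1,\dots,\rho_h$ exist.

For $u\in M$, put $\gamma_u=f(1,u)=f(2,u)$. This label occurs in two rows of the grid, so it is not any $\rho_a$. By (∗), it occurs in the column of no other node of $P_0$. We obtain $\bar p$ further distinct labels.

For each $a\le j$, the $t_a$ points of $\{a\}\times Q_a$ have distinct labels. Select $t_a-1$ of these points whose labels are not $\rho_a$. The label of a selected point differs from each of the following.

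- Every $\rho_{a'}$ with $a'\ne a$, because the point lies in row $a$.
- Every $\gamma_u$, because $Q_a$ is disjoint from $M$.
- The label of every other selected point. Within a row this follows from $C'$. Across rows it follows from $C$, because the sets $Q_a$ are disjoint.

Thus $f$ uses at least $h+\bar p+b=h+s>m$ labels, a contradiction. ■

Theorems 3.1 and 3.2 together prove Theorem 2.1(b).

### 3.2 Incremental Clustering Under the Addition of a Prescribed Batch

**THEOREM 3.3.** *If $h\ge2$ and $3\le k\le m<h+\sigma(B)$, then IFT$_B(h,k,m)$ is NP-hard.*

**Proof:** Choose $\varphi$ with $\sigma(\varphi)\ge\sigma(B)$, and regard its labels as elements of $\mathbb Z_k$. Apply Figure 1 to $F$. Add the points of $T$, with old labels given by $\Pi_T$. For each $x\in T$, add to $C$ an ML constraint tying $x$ to the grid point $(\Pi_T(x),u_{\varphi(x)})$. The old clustering satisfies these constraints. The batch is $C'$.

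Suppose that $F$ is $k$-colorable, and take $c$ from Lemma 3.1. Give $(a,u)$ the label $c(u)$, and give $x\in T$ the label $\varphi(x)$. This satisfies $C\cup C'$.

Conversely, let $f$ be an $m$-clustering satisfying $C\cup C'$. Since $m\le h+k-2$, Lemma 3.3 applies. Suppose that its case (b) holds, and permute the labels so that $\rho_a=a$. Then each $x\in T$ has $f(x)=\Pi_T(x)$ or $f(x)>h$.

Moreover, $f$ satisfies $C_\varphi$. The ends of an ML constraint of $C_\varphi$ are tied to the same grid point, and the ends of a CL constraint are tied to grid points that differ in both coordinates. Hence $f|_T$ is a local repair of $(T,C_\varphi,\Pi_T,C')$ with $m-h<\sigma(\varphi)$ new clusters, which is impossible.

So case (a) holds and $F$ is $m$-colorable. The result follows from Theorem 3.1. ■

## 4. EASY INSTANCES OF INCREMENTAL CLUSTERING

We now show that a clustering of a very restricted form exists at the threshold. Throughout this section $h\ge1$, and $\Phi$ is a $k$-clustering satisfying $C\cup C'$. The clustering $\Phi$ is used only in the analysis.

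In Lemmas 4.1 and 4.2 we contract each block to a single point, so that $C$ contains only CL constraints. This is harmless, since $\Pi$ and $\Phi$ are constant on blocks. We write $T$ for the set of points occurring in $C'$.

### 4.1 A Basic Sufficient Condition

**LEMMA 4.1.** *Give each $x\in T$ the label $h+\Phi(x)$. Give each point of $Z=\Pi^{-1}(h)\setminus T$ the smallest label greater than $h$ that is not held by a point of $T$ cannot-linked to it. Leave all other points unchanged. The result satisfies $C\cup C'$ and has at most $h+k-1$ nonempty clusters.*

**Proof:** Constraints inside $T$, which include all of $C'$, hold because $\Phi$ satisfies them. Constraints between $T$ and $Z$ hold by construction. There are none inside $Z$, since $Z$ lies in one cluster of $\Pi$. The remaining points keep their labels, which are below $h$, so all constraints involving them hold as well.

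For $z\in Z$, the label $h+\Phi(z)$ is available. So no label exceeds $h+k$, and the label $h$ is unused. ■

### 4.2 Non-Trivial Sufficient Conditions

#### 4.2.1 Turán's Theorem

We use the complementary form of Turán's theorem; see [4].

**THEOREM 4.1. [Turán]** *If a graph has $\nu\ge1$ nodes, $e$ edges and independence number $\alpha$, then there are positive integers $t_1,\dots,t_\alpha$ with $\sum_a t_a=\nu$ and $\sum_a\binom{t_a}2\le e$.*

**LEMMA 4.2.** *If $C'$ has at most $p\le k-1$ ML constraints and at most $q$ CL constraints, then there is a local repair with at most $s(h,k,p,q)$ new clusters.*

**Proof:** The two ends of an ML constraint have the same label under $\Phi$. Choose a set $I\subseteq[k]$ of exactly $p$ labels that contains the $\Phi$-label of every new ML constraint. For each $i\in I$, move $T\cap\Phi^{-1}(i)$ to a new cluster of its own. This satisfies all the ML constraints. Each of these new clusters lies inside a cluster of $\Phi$, so it contains no cannot-linked pair.

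Let $T'$ be the set of unmoved points of $T$, and let $E'$ be the set of new CL constraints with both ends in $T'$. Only constraints in $E'$ can still be violated. We describe two ways of satisfying them.

*First way.* Let $H$ be the graph on the $\nu=k-p$ labels of $[k]\setminus I$ that has an edge $\{\Phi(x),\Phi(y)\}$ for each $\mathrm{CL}(x,y)\in E'$. Let $\alpha$ be its independence number, and let $W$ be a vertex cover of size $\nu-\alpha$. For each $i\in W$, move $T'\cap\Phi^{-1}(i)$ to a new cluster of its own. Every constraint of $E'$ has a moved end, and each new cluster lies inside a cluster of $\Phi$. So all constraints hold, at a cost of $d_1=\nu-\alpha$ further clusters.

*Second way.* For $a\in[h]$, let $H_a$ be the graph formed by the constraints of $E'$ inside $T'\cap\Pi^{-1}(a)$. Let $\chi_a$ be its chromatic number, with $\chi_a=1$ if it has no nodes. Color $H_a$ optimally, leave one color class in cluster $a$, and move each other class to a new cluster of its own. This only splits clusters, and it separates the ends of every constraint in $E'$. The cost is $d_2=\sum_a(\chi_a-1)$ further clusters. An optimal coloring has an edge between any two color classes, so $\sum_a\binom{\chi_a}2\le q$.

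It remains to show that $d=\min\{d_1,d_2\}$ is at most $b$.

If $\alpha\le h$, Theorem 4.1 applied to $H$ gives an admissible sequence with $\sum_a(t_a-1)=\nu-\alpha$. Hence $d\le d_1\le b$.

If $\alpha>h$, use $d\le d_2$ to choose integers $1\le t_a\le\chi_a$, for $a\in[h]$, with $\sum_a(t_a-1)=d$. Then $\sum_a\binom{t_a}2\le q$ and
$$\sum_a t_a=d+h\le\nu-\alpha+h<\nu .$$
This sequence is admissible, so again $d\le b$.

In total we have opened at most $p+b=s$ clusters. ■

#### 4.2.2 Prescribed Batches

**LEMMA 4.3.** *In an instance of IFT$_B(h,k,m)$, let $\varphi=\Phi|_T$. There is a local repair with at most $\sigma(\varphi)$ new clusters.*

**Proof:** Let $\psi$ be a local repair of $(T,C_\varphi,\Pi_T,C')$ with $\sigma(\varphi)$ new clusters. Both $\Pi$ and $\Phi$ satisfy $C$. So if $x,y\in T$ lie in the same block of $C$, then $\mathrm{ML}(x,y)\in C_\varphi$. Likewise, if a CL constraint of $C$ joins their blocks, then $\mathrm{CL}(x,y)\in C_\varphi$.

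We may therefore give each block meeting $T$ the label that $\psi$ assigns to its points in $T$, and all constraints among these blocks hold. Leave the other blocks unchanged. Every remaining constraint either has both ends unmoved, or is a CL constraint with exactly one end in a new cluster. In both cases it holds. ■

## 5. PUTTING IT ALL TOGETHER: AN ALGORITHM THAT MEETS THE THRESHOLD

Each clustering in Section 4 is determined by the labels of the few points in the batch. The algorithm in Figure 3 tries all the possibilities, and it does not need to know $k$.

---

*Input:* $S$, $C$, an $h$-clustering $\Pi$ satisfying $C$, and a batch $C'$ of $r$ constraints.

1. Contract each block to a point. Let $T$ be the set of at most $2r$ points occurring in $C'$.
2. Form every candidate in which each point of $T$ keeps its label or takes one of $h+1,\dots,h+2r$, and all other points keep their labels.
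3. Form every candidate in which each point of $T$ takes one of $h+1,\dots,h+2r$, and all other points are labeled as in Lemma 4.1.
4. Among the candidates satisfying $C\cup C'$, return one with the fewest nonempty clusters. If there is none, report failure.

**Figure 3: The Incremental Algorithm**

---

Each candidate can be built and checked in $O(N)$ time, where $N$ is the input size. The total time is $O((2r+1)^{2r}N)$. When $k$ is fixed and known, $k$ new labels suffice for $T$. The time is then $O((k+1)^{2r}N)$, which is polynomial even for batches of size $O(\log N)$.

**Proof of Theorems 2.1 and 2.2:** Hardness was shown in Section 3. Suppose that $C\cup C'$ is $k$-feasible.

After its new labels are renamed, every local repair is a candidate in Step 2. We may also rename the labels of $\Phi$ so that $\Phi(T)$ is an initial segment of $[k]$. The clustering of Lemma 4.1 is then a candidate in Step 3.

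The output therefore has at most $h+s$ nonempty clusters. This follows from Lemma 4.2 if $p\le k-1$, and from Lemma 4.1 if $p\ge k$, in which case $s=k-1$. For a prescribed batch, Lemmas 4.1 and 4.3 give the bound $h+\sigma(B)$.

Hence, when $m$ is at least the relevant bound, failure or an output with more than $m$ nonempty clusters certifies that $C\cup C'$ is not $k$-feasible. ■

The same algorithm is optimal as an approximation algorithm. The next theorem uses only the case $m\le2k-2$ of Theorem 3.1.

**THEOREM 5.1.** *Fix $p,q\ge0$ with $p+q\ge1$. Let $t$ be the largest positive integer with $\binom t2\le q$, and put*
$$\beta=\begin{cases}4/3,&p+q=1,\\[2pt] 2-\dfrac1{p+t},&p+q\ge2.\end{cases}$$
*Consider instances in which $\Pi$ has the fewest clusters possible for $C$, the batch has at most $p$ ML and $q$ CL constraints, and $C\cup C'$ is satisfiable. The minimum number of clusters for $C\cup C'$ can be approximated within the factor $\beta$ in linear time. Approximating it within any smaller constant factor is NP-hard.*

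**Proof:** Write $w=p+t$.

*Upper bound.* Let $k$ be the new optimum, so that $h\le k$. If $k\le2$, we find an optimal clustering by contracting all ML constraints and testing bipartiteness. Otherwise Figure 3 returns at most $h+s\le k+s$ clusters.

If $p+q=1$, then $s=1$ and the ratio is at most $4/3$. In general, take an admissible sequence $(t_1,\dots,t_j)$ attaining $b$. Each $t_a$ is at most $t$, so
$$s\le p+j(t-1)\le j(w-1).$$
Admissibility also gives $s+j\le k$. Hence $s\le(k-s)(w-1)$, which means that $s/k\le1-1/w$. The ratio is at most $2-1/w$.

*Lower bound.* Use Theorem 3.2 with $h=k$ and $m=k+s-1$. The grid contains $k$ mutually cannot-linked points, so $\Pi$ is optimal for $C$. The set $C\cup C'$ is satisfied by grouping the points according to their second coordinate. By Theorems 3.1 and 3.2, it is NP-hard to distinguish optimum $k$ from optimum at least $k+s$. We choose $k$ as follows.

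- If $p+q=1$, take $k=3$. Then $s=1$.
- If $w\ge3$, take $k=w$. The sequence $(t)$ is admissible, so $s=w-1$.
- The only other case is $(p,q)=(0,2)$, where $w=2$. Take $k=4$. The sequence $(2,2)$ gives $s=2$.

In each case $(k+s)/k=\beta$. ■

## 6. CONCLUSION AND FUTURE WORK

Earlier work showed that incremental constrained clustering is intractable when no cluster may be added. We have determined, for all fixed $h\ge2$, $k\ge3$ and all bounded batches, how many added clusters make it tractable. At the threshold, a search over the labels of the newly constrained points succeeds in linear time. Below it, repair is as hard as approximate coloring with no old solution at hand.

Several questions remain. Our algorithm is polynomial for fixed $k$ and logarithmic batches, and we have not determined the threshold for larger ones. We have also ignored the objective function, and it would be useful to know how many extra clusters are needed to preserve an objective such as the diameter. Finally, the threshold may be lower when each point takes part in only a few CL constraints.

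## 7. REFERENCES

[1] L. Barba, J. Cardinal, M. Korman, S. Langerman, A. van Renssen, M. Roeloffzen and S. Verdonschot, "Dynamic Graph Coloring", WADS 2017; arXiv:1708.09080.

[2] L. Barto, J. Bulín, A. Krokhin and J. Opršal, "Algebraic Approach to Promise Constraint Satisfaction", *Journal of the ACM* 68(4), 2021; arXiv:1811.00970.

[3] A. Beauchamp, T.-B.-H. Dao, S. Loudni and C. Vrain, "Incremental Constrained Clustering by Minimal Weighted Modification", CP 2023.

[4] B. Bollobás, *Modern Graph Theory*, Springer, 1998.

[5] J. Brakensiek and V. Guruswami, "New Hardness Results for Graph and Hypergraph Colorings", CCC 2016, pp. 14:1–14:27.

[6] E. Burjons, F. Frei, E. Hemaspaandra, D. Komm and D. Wehner, "Finding Optimal Solutions With Neighborly Help", MFCS 2019; arXiv:1906.10078.

[7] S. A. Burr, P. Erdős and L. Lovász, "On Graphs of Ramsey Type", *Ars Combinatoria* 1, 1976, pp. 167–190.

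[8] L. Cai, "Parameterized Complexity of Vertex Colouring", *Discrete Applied Mathematics* 127, 2003, pp. 415–429.

[9] I. Davidson, M. Ester and S. S. Ravi, "Efficient Incremental Constrained Clustering", ACM KDD 2007.

[10] Fei, Minzer and Wang, preprint proving the 4-to-1 Games Conjecture with perfect completeness, 2026. Cited as reported in [12, Section 1.1].

[11] D. Greenwell and L. Lovász, "Applications of Product Colouring", *Acta Mathematica Academiae Scientiarum Hungaricae* 25, 1974, pp. 335–340.

[12] OpenAI, "Hardness of Finding Large Independent Sets in Three-Colorable Graphs", preprint, September 2026, github.com/openai/math.

[13] K. Wagstaff and C. Cardie, "Clustering with Instance-Level Constraints", ICML 2000.
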